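# On the Capacity of Noisy Binary Beam-Pointing Channels with Block Memory and Feedback, to Within a Constant Number of Bits per Block

Claude

*Autonomous unpublished manuscript*

**Abstract.** A base station that transmits over narrow beams has to find its user while it sends data. In the binary beam-pointing channel, the user's direction is uniform over $M$ beams and fixed for $L$ slots, and at most $B<M$ beams are lit per slot. Li and Caire found the capacity when the output and the feedback are noiseless and the receiver knows the direction. We allow memoryless noise. For every binary-input noise channel of capacity $C_W>0$, with output feedback and the direction known at the receiver, the capacity is

$$\frac1L\left[C_W\int_0^L\phi\Big(\frac{tB}{M}\Big)dt+\phi\Big(\frac{LB}{M}\Big)\log\frac MB\right]+O\Big(\frac1L\Big).$$

Here $\phi$ is an explicit distribution function, and the implied constant depends only on the noise. If the receiver does not know the direction, the formula holds with the logarithmic term deleted. This second formula extends, under a second-moment condition, to informative noisy feedback such as backscatter. In the noiseless case our converse is exact and returns the formula of Li and Caire.

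## I. Introduction

Millimeter-wave links rely on narrow beams, and a beam is useful only when it points at the user. In joint communication and sensing (JCAS), the base station learns the direction from the feedback generated by its own data signal. The resulting channel has in-block memory. Its capacity is a maximum over feedback strategies for a whole block [6], which can rarely be evaluated.

Li and Caire [1] evaluated it for the binary beam-pointing (BBP) channel. There the output indicates, without error, whether the user's beam is lit. The transmitter sees that output, and the receiver has channel state information (CSIR). With $h$ the binary entropy function, their main theorem gives the capacity as

$$\frac1L\sum_{j=1}^L\left[\Big(1-\frac{\sum_{k<j}c_k}{M}\Big)h\Big(\frac{c_j}{M-\sum_{k<j}c_k}\Big)+\frac{\sum_{k<j}c_k}{M}\right],\qquad c_j=\min\Big\{\frac{M-\sum_{k<j}c_k}{2},B\Big\}.\tag{1}$$

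Later work on the BBP channel treats state estimation [2] and secrecy [3], again without noise. A Gaussian variant with power allocation and one-bit feedback was analyzed in [4] for slots of large signal dimension. For that variant, [5] bounds the sensing capacity by optimization problems. Noisy search without data has a long history [7], [8], [9]. To our knowledge, no counterpart of (1) has been given for a noisy BBP channel.

Noise removes the structure behind (1). In general no observation rules out a beam or confirms one, so beams must be revisited and there is no first detection after which the full rate is available.

**Contribution.** We determine the capacity up to a bounded number of bits per block, uniformly in $M$, $B$ and $L$, in two settings. Both assume that the output and the feedback are informative and satisfy the moment condition (2), which is automatic for output feedback.

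- With CSIR, we treat any feedback that is a function of the output. This is the setting of [1] with arbitrary memoryless noise.
- Without CSIR, we treat general noisy feedback.

The converse replaces the first detection by a randomized last-exit time of a likelihood ratio, whose law we compute exactly. The scheme keeps two sequential tests open and lets each data bit choose which one advances. Every slot therefore serves the search, and data flows before the direction is confirmed.

The idea of splitting a block at the detection time comes from [1]. Bounding mutual information by a reference law is the duality method [10]. Examining the most likely cell is classical in search theory [7], [8], and randomizing between two leading candidates appears in best-arm identification [11]. Our change-point estimate is the cumulative-sum estimate of [12].

**Organization.** Section II gives the model. Section III states and proves the main theorem. Section IV evaluates it for standard channels, and Section V lists what remains open.

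**Notations.** We write $[n]=\{1,\dots,n\}$, $x^+=\max(x,0)$ and $x\wedge y=\min(x,y)$. The expectation of $X$ restricted to an event $\mathcal E$ is $E[X;\mathcal E]$. The symbol $\log$ is to base 2. The letter $K$ denotes a finite constant that depends only on the noise law and may change from line to line.

## II. System Model

Fix integers $1\le B<M$ and $L\ge1$, and put

$$N=M/B,\qquad \chi=\min\{1,L/N\}.$$

The state $S$ is uniform on $[M]$, constant over a block of $L$ slots, and independent across blocks. In slot $t$ the transmitter lights a set $X_t\subseteq[M]$ with $|X_t|\le B$. Let $A_t=\mathbb 1\{S\in X_t\}$, and call the slot *aligned* if $A_t=1$.

Given the past, a pair $(Y_t,Z_t)$ is drawn from a law $\Gamma_{A_t}$ on a product of standard Borel spaces. The receiver observes $Y_t$, and the transmitter observes $Z_t$ at the end of the slot. The model of [1] is $Y_t=Z_t=A_t$.

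For $v\in\{0,1\}$, let $W_v$ and $F_v$ be the marginals of $Y$ and $Z$ under $\Gamma_v$. Let $\ell=dF_1/dF_0$ and $\lambda=d\Gamma_1/d\Gamma_0$, understood as ratios of densities with values in $[0,\infty]$. We assume throughout that

$$W_0\ne W_1,\qquad F_0\ne F_1,\qquad \int_{\{\ell<\infty\}}\Big(\log^+\frac\lambda\ell\Big)^2d\Gamma_1<\infty.\tag{2}$$

If $Z=Y$, the integral is zero. In general $\int\ell^{-1}d\Gamma_1\le1$, so $\log^+(1/\ell)\in L^2(\Gamma_1)$, and the integral is finite whenever $\log^+\lambda\in L^2(\Gamma_1)$. This covers finite alphabets with $\Gamma_1\ll\Gamma_0$ and on–off signals in nondegenerate Gaussian noise.

Let $C_W$ be the capacity of the binary-input channel $(W_0,W_1)$, attained by a Bernoulli$(p)$ input. Put $\bar p=\min(p,1-p)>0$, $Q=(1-p)W_0+pW_1$ and $\imath(v,y)=\log\frac{dW_v}{dQ}(y)$. The optimality conditions for $p$ and the inequality $Q\ge\bar pW_v$ give

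$$\int\imath(v,y)\,W_v(dy)=C_W\quad(v=0,1),\qquad \imath\le\log(1/\bar p).\tag{3}$$

**Definition 1.** A code spans many blocks and chooses each input from the message and all past feedback. The capacity $C$ is the supremum of the rates achievable with vanishing average error probability when the decoder sees all outputs and states. The capacity $C^\circ$ is defined in the same way for a decoder that sees only the outputs.

The answer involves a single-beam random walk. Under $\mathbb P_v$, let $\xi_1,\xi_2,\dots$ be i.i.d. with law $\Gamma_v$. Regarding $\ell$ as a function of the pair, set

$$\Lambda_k=\prod_{i\le k}\ell(\xi_i),\qquad m_k=\min_{0\le i\le k}\Lambda_i,\qquad m_\infty=\lim_k m_k,$$

with $\Lambda_0=1$. Let $\rho=\int\sqrt{dF_0\,dF_1}<1$. Then

$$\mathbb E_0\Lambda_k^{1/2}=\mathbb E_1\Lambda_k^{-1/2}=\rho^k,\qquad \mathbb P_0(m_k\ge a)\le\rho^ka^{-1/2},\qquad \mathbb P_1(m_\infty\le a)\le a.\tag{4}$$

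The last bound is Ville's maximal inequality for the nonnegative supermartingale $1/\Lambda_k$. It follows from (4) that $\mathbb E_0m_k\le\rho^k$, that $\mathbb E_1m_\infty^{-1/2}\le2$, and that $\Lambda_k\to\infty$ almost surely under $\mathbb P_1$.

**Definition 2.** On $(0,1]$, let $\nu(\cdot)=\sum_{k\ge0}\mathbb P_0(m_k\in\cdot)$. Let $\alpha(u)=\sup\{a\in(0,1]:\nu([a,1])>u\}$, with $\sup\emptyset=0$. Define

$$\eta=\Big(\sum_{k\ge0}\mathbb E_0m_k\Big)^{-1},\qquad \phi(x)=\eta\int_0^x\alpha(u)\,du,\qquad \Phi=\int_0^L\phi(t/N)\,dt.$$

The function $\alpha$ is the nonincreasing rearrangement of the identity under $\nu$. Hence $\phi$ is a concave, 1-Lipschitz distribution function, and

$$\phi(x)=\eta\min_{a\ge0}\Big\{ax+\sum_{k\ge0}\mathbb E_0(m_k-a)^+\Big\},\tag{5}$$

with the minimum at $a=\alpha(x)$. Without noise, $\phi(x)=\min(x,1)$.

## III. Main Results

A *block strategy* consists of a random variable $U$, independent of $S$ and of the noise, and admissible inputs $X_t=f_t(U,Z^{t-1})$ for $t\in[L]$. We need the following form of Kramer's coding theorem [6].

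**Lemma 1.** $LC\le\sup I(U;Y^L|S)$ and $LC^\circ\le\sup I(U;Y^L)$, where the suprema are over block strategies. Conversely, $LC\ge I(U;Y^L|S)$ and $LC^\circ\ge I(U;Y^L)$ for every strategy in which $U$ takes finitely many values.

*Proof.* For the upper bounds, apply Fano's inequality and the chain rule over blocks, taking $U$ to be the message together with all variables of earlier blocks. For the lower bounds, a block is one use of a memoryless channel with finite input $U$ and output $(S,Y^L)$ or $Y^L$. ∎

**Theorem 1.** Assume (2). There is a constant $K=K(\Gamma_0,\Gamma_1)$ such that the following hold for all $1\le B<M$ and $L\ge1$.

(a) If $Z$ is a function of $Y$, and in particular if $Z=Y$, then

$$\big|LC-C_W\Phi-\phi(L/N)\log N\big|\le K,\tag{6}$$

$$\Big|\frac{LC}{C_W\Phi}-1\Big|\le K\,\frac{1+\log N}{L}.\tag{7}$$

(b) For general feedback,

$$\big|LC^\circ-C_W\Phi\big|\le K,\tag{8}$$

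$$-K\le LC-C_W\Phi\le\phi(L/N)\log N+K.\tag{9}$$

One can read $\Phi$ as the mean number of slots left after the search. The term $\log N$ is carried by the position of the user in the search order, which is informative only to a receiver that knows $S$. Bound (7) keeps the result meaningful when a block carries less than one bit.

### A. Converse

**Lemma 2.** Under $\mathbb P_1$, let $\omega$ be uniform on $(0,1)$ and independent of the walk. Put

$$\kappa=\max\{k\ge0:\Lambda_k\le m_\infty/\omega\},\qquad \Xi=\nu((m_\infty,1])+\omega\,\nu(\{m_\infty\}).$$

1. $\mathbb P_1(\kappa=k\mid\xi^k)=\eta\,m_k/\Lambda_k$, and $\mathbb P_1(\kappa=k)\le\rho^k$.
2. The law of $m_\infty$ is $\eta\,a\,\nu(da)$. The variable $\Xi$ has distribution function $\phi$ and mean $\bar x\le2/(1-\rho)$.

*Proof.* Let $I_k=\min_{i>k}\Lambda_i$. Then $\kappa=k$ if and only if $\Lambda_k\le m_\infty/\omega<I_k$. This requires $\Lambda_k<I_k$, in which case $m_\infty=m_k$. So the event equals $\{m_k/I_k<\omega\le m_k/\Lambda_k\}$.

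If $\Lambda_k=\infty$, the event is empty. Otherwise its probability given the whole walk is

$$\frac{m_k}{\Lambda_k}\Big(1-\frac{\Lambda_k}{I_k}\Big)^+,$$

and $I_k/\Lambda_k$ is a copy of $I_0$ independent of $\xi^k$. Thus $\mathbb P_1(\kappa=k|\xi^k)=\eta'm_k/\Lambda_k$ with $\eta'=\mathbb E_1(1-1/I_0)^+$. Changing measure,

$$\mathbb P_1(\kappa=k,\ m_\infty\in\mathcal E)=\eta'\,\mathbb E_0[m_k;m_k\in\mathcal E].$$

Summing over $k$ with $\mathcal E=(0,1]$ shows that $\eta'=\eta$. This proves part 1 and gives the law of $m_\infty$.

The map $(a,u)\mapsto x=\nu((a,1])+u\nu(\{a\})$ carries $\nu(da)\,du$ to Lebesgue measure on $[0,\nu((0,1]))$, and $a=\alpha(x)$ almost everywhere. Hence $\Xi$ has density $\eta\alpha$. Finally, (4) gives $\Xi\le m_\infty^{-1/2}/(1-\rho)$, which bounds the mean. ∎

Define

$$\Delta=\mathbb E_1\Big[\max_{0\le n\le\kappa}\sum_{k=1}^n\log\lambda(\xi_k)+\sum_{k=1}^{\kappa+1}|C_W-\imath(1,\xi_k)|\Big].\tag{10}$$

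To see that $\Delta$ is finite, note that $\Lambda_\kappa\le1/\omega$. So for $n\le\kappa$,

$$\sum_{k\le n}\log\lambda(\xi_k)\le\log\frac1\omega+\sum_{k\le\kappa}\Big(\log^+\frac1\ell+\mathbb 1\{\ell<\infty\}\log^+\frac\lambda\ell\Big)(\xi_k).$$

The summand is in $L^2(\Gamma_1)$ by (2). So is $\imath(1,\cdot)$, since it is bounded above and $\mathbb E_12^{-\imath(1,\xi_1)}\le1$. For any $\psi\in L^2(\Gamma_1)$, Cauchy–Schwarz and Lemma 2 give

$$\mathbb E_1\sum_{k\le\kappa+1}|\psi(\xi_k)|\le\|\psi\|_2\sum_{k\ge1}\mathbb P_1(\kappa\ge k-1)^{1/2}<\infty.$$

**Proposition 1.** For every block strategy there is a random variable $T\in[L+1]$ such that

$$P(T=t)\le\eta/N,\qquad P(T\le t)\le\phi(t/N)\qquad(t\le L),\tag{11}$$

and both $I(U;Y^L|S)$ and $I(U;Y^L)+P(T\le L)\log N$ are at most

$$H(T)+C_WE(L-T)^++\chi\Delta.\tag{12}$$

*Proof.* Generate the noise from independent i.i.d. sequences $\xi_k\sim\Gamma_1$ and $\zeta_t\sim\Gamma_0$. The $k$-th aligned slot produces $\xi_k$, and a non-aligned slot $t$ produces $\zeta_t$. Let $n_t=A_1+\dots+A_t$. With $\kappa$ as in Lemma 2, let $T$ be the $(\kappa+1)$-th aligned slot, or $L+1$ if there is none.

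*Step 1: the law of $T$.* Let $P_0$ be the law obtained when the $\xi_k$ are also drawn from $\Gamma_0$. Under $P_0$, the state is independent of $(U,Z^L)$, so $E_0A_t\le1/N$.

Given the history before slot $t$, the unused $\xi_k$ are i.i.d. and $\omega$ is independent of them. Lemma 2 therefore gives

$$P(T=t\mid U,S,Z^{t-1})=\eta A_t\,m_{n_{t-1}}/\Lambda_{n_{t-1}}.$$

The likelihood ratio of $P$ to $P_0$ for $(U,S,Z^{t-1})$ is $\Lambda_{n_{t-1}}$. Hence $P(T=t)=\eta E_0[A_tm_{n_{t-1}}]\le\eta/N$. Summing, for every $a\ge0$,

$$P(T\le t)=\eta E_0\sum_{k<n_t}m_k\le\eta\Big(\frac{at}N+\sum_k\mathbb E_0(m_k-a)^+\Big).$$

Now (5) gives (11).

*Step 2: two reference laws.* Define a law $\mu$ of $(U,S,T,Y^L,Z^L)$ as follows. Draw $U$, $S$ and $T$ independently from their true marginals. Run the strategy, drawing $(Y_t,Z_t)$ from $\Gamma_0$ for $t<T$ and from $\Gamma_1$ for $t=T$. For $t>T$, draw $Y_t\sim Q$ and then $Z_t\sim\Gamma_{A_t}(\cdot|Y_t)$.

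Under $\mu$, the pair $(T,Y^L)$ is independent of $(U,S)$. Mutual information is the least divergence from a product law, so data processing gives

$$I(U;Y^L|S)\le I(U,S;T,Y^L)\le D(P\|\mu).$$

Under $\mu$, nothing before slot $T$ involves $S$. We may thus define $\mu'$ in the same way, except that when $T\le L$ the state is drawn in slot $T$, uniformly from a $B$-element superset of $X_T$ chosen by a fixed rule. Under $\mu'$, the pair $(T,Y^L)$ is still independent of $U$.

The density $d\mu'/d\mu$ equals $N$ on $\{T\le L,\ S\in X_T\}$ and 1 on $\{T=L+1\}$. These two events together have $P$-probability one. Therefore

$$I(U;Y^L)\le D(P\|\mu')=D(P\|\mu)-P(T\le L)\log N.$$

*Step 3: the divergence.* Write $\imath_t=\imath(A_t,Y_t)$. Since $P(T=t|U,S,Y^L,Z^L)\le1$, we have $P$-almost surely

$$\log\frac{dP}{d\mu}\le\log\frac1{P_T(T)}+\sum_{k\le n_{T-1}}\log\lambda(\xi_k)+\sum_{T<t\le L}\imath_t,\qquad n_{T-1}\le\kappa.\tag{13}$$

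The event $\{t>T,\ A_t=0\}=\{n_{t-1}>\kappa,\ A_t=0\}$ is independent of $\zeta_t$. By (3), non-aligned slots contribute nothing to $E\sum_{T<t\le L}(\imath_t-C_W)$. Also by (3), $E\sum_{t\le L}A_t(\imath_t-C_W)=0$. Subtracting,

$$E\sum_{T<t\le L}\imath_t=C_WE(L-T)^++E\sum_{k\le n_L\wedge(\kappa+1)}\big(C_W-\imath(1,\xi_k)\big).\tag{14}$$

The sums over $k$ in (13) and (14) vanish if $n_L=0$. Otherwise their total is at most the bracket in (10). The event $\{n_L\ge1\}$ is determined by $(U,S,\zeta^L)$, so it is independent of that bracket. It has the same probability under $P$ and $P_0$, which is at most $\chi$. Thus $D(P\|\mu)$ is at most (12). ∎

*Proof of the upper bounds in Theorem 1.* By (11),

$$E(L-T)^+=\sum_{t=1}^{L-1}P(T\le t)\le\Phi.$$

Let $\beta=C_W\ln2<1$. Consider the distribution on $[L+1]$ with $w_{L+1}=e^{-\beta L/N}$ and

$$w_t=e^{-\beta(t-1)/N}-e^{-\beta t/N}\ge(\beta/N)e^{-\beta t/N}\qquad(t\le L).$$

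Then

$$H(T)\le E\log\frac1{w_T}\le P(T\le L)\log\frac N\beta+\frac{C_W}N\big(L-E(L-T)^+\big).$$

After substitution in (12), the coefficient of $E(L-T)^+$ is $C_W(1-1/N)>0$, so we may replace this expectation by $\Phi$. Moreover $(L-\Phi)/N=\int_0^{L/N}(1-\phi)\le\min(L/N,\bar x)$, and $P(T\le L)\le\phi(L/N)\le\chi$. Hence (12) is at most $C_W\Phi+P(T\le L)\log N+K\chi$. By Lemma 1,

$$LC\le C_W\Phi+\phi(L/N)\log N+K\chi,\qquad LC^\circ\le C_W\Phi+K\chi.\tag{15}$$

These are the required bounds. ∎

### B. Achievability

Let $\bar N=\lceil N\rceil\ge2$. The scheme always has two open *visits*. The older one is *senior* and the newer one is *junior*. Sectors that are not being visited wait in a *pool*.

> **Algorithm 1: JCAS with two open tests**
>
> **Initialization.** Partition $[M]$ into $\bar N$ sectors of at most $B$ directions each. Label them $1,\dots,\bar N$ using a uniformly random cyclic shift. Draw i.i.d. Bernoulli$(p)$ bits $V_1,V_2,\dots$. Give every sector the score 1. Open a visit to sector 1 and then a visit to sector 2.
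>
> **Recursion.** In slot $t$:
> 1. Light the senior sector if $V_t=1$ and the junior sector if $V_t=0$.
> 2. Multiply the score of the lit sector by $\ell(Z_t)$.
> 3. If the product of the factors applied during its current visit is below 1, close that visit and return the sector to the pool. The other visit is then senior. Open a junior visit to the pool sector of highest score, breaking ties toward the smallest label.

The variable $U$ consists of the shift and $V^L$. Let $J$ be the label of the sector containing $S$. It is uniform on $[\bar N]$, and $(J,V^L,Y^L)$ is independent of $S$. Given $S$, the shift and $J$ determine each other. Lemma 1 gives

$$LC\ge I(J,V^L;Y^L),\qquad LC^\circ\ge I(V^L;Y^L).\tag{16}$$

For the analysis we run the algorithm forever. Each sector has its own i.i.d. noise sequence and uses the next term whenever it is lit. For sector $J$ this sequence is $\xi$, of law $\Gamma_1$, and its walk has overall minimum $m_\infty$. For $j\ne J$ the law is $\Gamma_0$, and we write $m_{j,k}$ for the running minimum of the walk. As before, $P_0$ is the law under which all noise is drawn from $\Gamma_0$.

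A visit closes exactly when the product of its factors drops below 1. So pool scores are running minima and are at most 1. Before each lighting within a visit, the sector's running minimum equals its score at the opening.

By Lemma 2, each visit to $J$ is *endless* with conditional probability $\mathbb P_1(m_\infty=1)=\eta\nu(\{1\})\ge\eta$. The expected number of visits to $J$ is therefore at most $1/\eta$. The sequence $\xi$ determines which of them is endless. Define:

- $\sigma$, the number of slots before the endless visit opens;
- $\tau\ge\sigma$, the number of slots before it becomes senior;
- $R_1$, the number of slots in which a non-endless visit to $J$ is open.

For all $t>\tau$ we have $A_t=V_t$.

**Lemma 3.** Let $\gamma=1-\bar p(1-\rho)<1$. Under $P_0$, given the history at its opening, a visit is still open after $d$ slots with probability at most $\gamma^d$. Under $P$, $E[R_1|J]\le K$.

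*Proof.* Let $\Pi_d$ be the product of the visit's factors after $d$ slots, and let $O_d$ be the event that it is still open. On $O_d$ we have $\Pi_d\ge1$. An open visit is lit with conditional probability at least $\bar p$ in each slot. By (4) and induction, $E_0[\Pi_d^{1/2};O_d]\le\gamma^d$, which gives the first claim.

For a visit to $J$ under $P$, the same argument gives $E[\Pi_d^{-1/2};O_d]\le\gamma^d$. On $O_d$, Ville's inequality bounds the conditional probability of closing later by $1/\Pi_d\le\Pi_d^{-1/2}$. Summing over $d$ and over the visits gives $E[R_1|J]\le1/(\eta(1-\gamma))$. ∎

Represent $J=\lceil\bar N\omega\rceil$, with $\omega$ uniform and independent of the noise and the bits. Define $\Xi$ from $\omega$ and $\xi$ as in Lemma 2.

**Lemma 4.** $E\sigma\le K\bar N$, $\ E(\sigma-\bar N\Xi)^+\le K\sqrt{\bar N}$, and $\ E(L-\sigma)^+\ge\Phi-K\chi$.

*Proof.* Put

$$\sigma^\circ=\sum_{j<J}\#\{k\ge0:m_{j,k}\ge m_\infty\}+\sum_{j>J}\#\{k\ge0:m_{j,k}>m_\infty\}.$$

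Every slot $t\le\sigma$ is of one of three kinds.

1. It lights $J$. There are at most $R_1$ such slots.
2. It lights some $j\ne J$, in a visit opened while $J$ was in the pool. The score of $J$ is never below $m_\infty$. So the opening score of $j$ was at least $m_\infty$, and strictly larger if $j>J$. There are at most $\sigma^\circ$ such slots.
3. It lights some $j\ne J$, in a visit opened during a non-endless visit to $J$.

There are at most $R_1+1$ visits of the third kind. Whether a visit is of this kind is determined by $J$, $\xi$ and the history at its opening. Its number of lightings is independent of these and has mean $\nu(\{1\})\le1/(1-\rho)$. Thus the total number $R_2$ of lightings in such visits satisfies $E[R_2|J]\le K$. With $R=R_1+R_2$,

$$\sigma\le\sigma^\circ+R,\qquad E[R|J]\le K.\tag{17}$$

Given $(\omega,\xi)$, the $\bar N-1$ terms of $\sigma^\circ$ are independent. By (4), each has second moment at most $Km_\infty^{-1/2}$. Their sum has conditional mean

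$$\bar\sigma=(\bar N-1)\nu((m_\infty,1])+(J-1)\nu(\{m_\infty\})\le\bar N\Xi,$$

and $E(\sigma^\circ-\bar\sigma)^2\le K\bar N$. Together with (17), this proves the first two claims.

Since $\sigma^\circ\ge J-1$, we have $(L-\sigma^\circ)^+=0$ when $J>L$. By (17) and Jensen's inequality,

$$E(L-\sigma)^+\ge E(L-\sigma^\circ)^+-E[R;J\le L]\ge E(L-\bar N\Xi)^+-K\chi.$$

Finally, $\Phi=E(L-N\Xi)^+$. Replacing $N$ by $\bar N$ lowers this by at most $E[\Xi;\Xi\le L/N]\le K\chi$. ∎

The time $\sigma$ depends on the noise, so the history just before it need not be typical. The next lemma limits this bias.

Define $Y'_t=Y_t$ in non-aligned slots. In aligned slots, draw $Y'_t\sim\Gamma_0(\cdot|Z_t)$ with fresh randomness. Let $\mathcal G_s$ be the history $(V_t,Z_t,Y'_t)_{t\le s}$. Under $P_0$, the $Y'_t$ are i.i.d. $W_0$ and $\mathcal G_s$ is independent of $J$. The likelihood ratio of $P$ to $P_0$ for $(J,\mathcal G_s)$ is the score of $J$ after slot $s$, which we call $\Theta_s$.

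**Lemma 5.** Let $b_s\ge0$ be functions of $\mathcal G_s$ with $\sup_sE_0b_s^3\le K$. Then $Eb_\sigma\le K$, $\ E[b_\sigma;\sigma<L]\le K\chi$, and $\ Eb_{\sigma\wedge L}\le K$.

*Proof.* If $\sigma=s$, then a visit to $J$ opens right after slot $s$. On that event $\Theta_s\le1$. Under $P_0$, the event has probability at most $2/\bar N$ given $\mathcal G_s$, since at most two visits open at once. So for every nonnegative function $\psi$ of $\mathcal G_s$,

$$E[\psi;\sigma=s]\le(2/\bar N)\,E_0\psi.\tag{18}$$

Use $b\le u+b^3/u^2$ with $u=1+s/\bar N$. By (18) and Lemma 4,

$$Eb_\sigma\le1+\frac{E\sigma}{\bar N}+\frac K{\bar N}\sum_{s\ge0}\Big(1+\frac s{\bar N}\Big)^{-2}\le K.$$

Also, (18) gives $E[b_\sigma;\sigma<L]\le KL/\bar N$. The first two claims follow.

If $\Theta_L>1$, then $J$ is in a visit that opened before slot $L$. The event $\sigma\ge L$ requires this visit to close, which has conditional probability at most $1/\Theta_L$. Hence

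$$E[b_L;\sigma\ge L]\le E[b_L\min(1,1/\Theta_L)]\le E_0b_L\le K.$$

This gives the third claim. ∎

**Lemma 6.** $E(\tau-\sigma)\le K$, $\ E[\tau-\sigma;\sigma<L]\le K\chi$, and $\ H(\tau\wedge L\mid Y^L)\le K$.

*Proof.* Consider the visit that is senior just after slot $s$, and let $r_s$ be the number of further slots it lasts. Lemma 3 and a union bound over its opening time give, for integers $d\ge0$,

$$P_0(r_s>d)\le\sum_{u=0}^s2\gamma^{s-u+d}\le K\gamma^d.$$

On $\{\sigma=s\}$, either $\tau=\sigma$, or the senior sector differs from $J$ and $\tau-\sigma=r_s$. In the second case, $r_s$ depends only on $\mathcal G_s$, the future bits and the senior's unused noise. Given $(J,\mathcal G_s)$, the last two are independent of $\xi$ and have the same law as under $P_0$. The first two claims thus follow from Lemma 5 applied to $E_0[r_s|\mathcal G_s]$.

For the third claim, choose a set $\mathcal A$ with $4\delta:=Q(\mathcal A)-W_0(\mathcal A)>0$, and put $g=\mathbb 1_{\mathcal A}-W_0(\mathcal A)-2\delta$. Then $g$ has mean $-2\delta$ under $W_0$ and $2\delta$ under $Q$. By Hoeffding's lemma,

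$$\int e^{8\delta(g+\delta)}dW_0\le1,\qquad\int e^{8\delta(\delta-g)}dQ\le1.\tag{19}$$

Let $\hat\tau$ be the first minimizer of $\sum_{t\le s}g(Y_t)$ over $0\le s\le L$. Define

$$b_s=\max_{0\le u\le s}\sum_{s-u<t\le s}\big(g(Y'_t)+\delta\big),\qquad f=\sup_{u\ge0}\sum_{\tau<t\le\tau+u}\big(\delta-g(Y_t)\big).$$

By (19) and Ville's inequality in reversed time, $P_0(b_s>x)\le e^{-8\delta x}$. Lemma 5 then gives $Eb_{\sigma\wedge L}\le K$.

While $J$ is senior, $Y_t$ has law $Q$ given $J$ and the past. Apply (19) and Ville's inequality from each time at which a visit to $J$ becomes senior until that visit closes. The expected number of such times is at most $1/\eta$, and $\tau$ is one of them. Hence $P(f>x)\le\eta^{-1}e^{-8\delta x}$ and $Ef\le K$.

Among the first $\sigma$ slots, $Y$ and $Y'$ differ in at most $R_1$ places. If $\hat\tau\le\sigma\wedge L$, minimality gives $\sum_{\hat\tau<t\le\sigma\wedge L}g(Y_t)\ge0$, so $\delta(\sigma\wedge L-\hat\tau)\le b_{\sigma\wedge L}+R_1$. If $\hat\tau>\tau$, minimality gives $\delta(\hat\tau-\tau)\le f$. In every case,

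$$|\hat\tau-\tau\wedge L|\le\tau-\sigma+(b_{\sigma\wedge L}+R_1+f)/\delta,$$

and the right side has mean at most $K$. Comparison with the distribution $2^{-|d|}/3$ on the integers gives

$$H(\tau\wedge L\mid Y^L)\le H(\tau\wedge L-\hat\tau)\le\log3+E|\hat\tau-\tau\wedge L|\le K.\qquad∎$$

*Completion of the proof of Theorem 1.* Since $(L-\tau)^+\ge(L-\sigma)^+-(\tau-\sigma)\mathbb 1\{\sigma<L\}$, Lemmas 4 and 6 give

$$E(L-\tau)^+\ge\Phi-K\chi.\tag{20}$$

*Information in the bits.* Define

$$q(v^L,y^L)=\sum_{s=0}^LP(\tau\wedge L=s\mid y^L)\prod_{s<t\le L}2^{\imath(v_t,y_t)}.$$

This function has mean 1 under the product of the marginals of $V^L$ and $Y^L$. Apply the Donsker–Varadhan inequality and keep only the term $s=\tau\wedge L$:

$$I(V^L;Y^L)\ge E\log q(V^L,Y^L)\ge E\sum_{\tau<t\le L}\imath(V_t,Y_t)-H(\tau\wedge L\mid Y^L).\tag{21}$$

Let $e_t$ indicate that $J$ is senior in slot $t$. It is determined by $J$ and the past, and $A_t=V_t$ when $e_t=1$. By (3),

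$$E\sum_{t\le L}e_t\,\imath(V_t,Y_t)=C_WE\sum_{t\le L}e_t\ge C_WE(L-\tau)^+.$$

At most $R_1$ slots $t\le\tau$ have $e_t=1$, and each contributes at most $\log(1/\bar p)$. Removing them costs at most $K$ in expectation. By (20), (21) and Lemma 6,

$$I(V^L;Y^L)\ge C_W\Phi-K.\tag{22}$$

With (15) and (16), this proves (8) and (9).

*Information in the label.* Now let $Z$ be a function of $Y$. The label of the sector that is senior after slot $L$ is then a function of $(V^L,Y^L)$, and it equals $J$ if $\tau\le L$. Since $J$ is independent of $V^L$, Fano's inequality gives

$$I(J;Y^L|V^L)\ge P(\tau\le L)\log\bar N-1.$$

Lemmas 4 and 6 give $E(\tau-\bar N\Xi)^+\le K\sqrt{\bar N}$. By Markov's inequality at level $\bar N^{3/4}$ and the Lipschitz property of $\phi$,

$$P(\tau\le L)\ge P(\bar N\Xi\le L-\bar N^{3/4})-K\bar N^{-1/4}\ge\phi(L/\bar N)-K\bar N^{-1/4}.$$

By concavity, $\phi(L/\bar N)\ge(N/\bar N)\phi(L/N)\ge\phi(L/N)-1/\bar N$. Hence

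$$I(J;Y^L|V^L)\ge\phi(L/N)\log N-K.$$

Adding (22) and using (15) and (16) proves (6).

*Relative error.* When $Z$ is a function of $Y$, the indicator $e_t$ is a function of $(J,V^{t-1},Y^{t-1})$. The chain rule and (20) give

$$LC\ge I(V^L;Y^L|J)\ge\sum_{t\le L}I(V_t;Y_t|J,V^{t-1},Y^{t-1})\ge C_WE\sum_{t\le L}e_t\ge C_W\Phi-K\chi.$$

Concavity gives $\Phi\ge L\phi(L/N)/2$, and $\nu(\{1\})\ge1$ gives $\phi(L/N)\ge\eta\chi$. Dividing the last display and (15) by $C_W\Phi$ proves (7). ∎

**Example 1 (the noiseless channel).** Here $\kappa=0$, $\Delta=0$ and $\eta=C_W=1$. The bound (12) equals $L-D(P_T\|\pi)$, where $\pi_t=2^{-(t\wedge L)}$. Under the constraints $P_T(t)\le1/N$ for $t\le L$, the Karush–Kuhn–Tucker conditions give the optimizer

$$P_T(t)=\min(1/N,c2^{-t})\quad(t\le L),\qquad P_T(L+1)=c2^{-L},$$

where $c$ normalizes the law. Each $P_T(t)$ with $t\le L$ is the smaller of $1/N$ and half the remaining mass, so it equals $c_t/M$. The resulting bound on $C$ is exactly (1).

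If $B$ divides $M$, Algorithm 1 attains this bound. Until the first aligned slot it lights a new sector in every slot, except that the last remaining sector is lit with probability $1/2$ per slot. The first aligned slot thus has the law above, and the later outputs are independent fair bits.

For $L\le N-1$ and $x=L/N$, formula (1) gives

$$LC-\Phi-\phi(x)\log N=(1-x)\log\frac1{1-x}-\frac x2.$$

So the constant in (6) cannot in general be replaced by a vanishing term.

## IV. Numerical Examples

Throughout this section $Z=Y$.

### A. Blocks no longer than one sweep

Since $\nu(\{1\})\ge1$, we have $\phi(x)=\eta x$ on $[0,1]$. For $L\le M/B$, Theorem 1 becomes

$$C=\eta\,\frac BM\Big(\frac{C_WL}2+\log\frac MB\Big)+O(1/L),\qquad C^\circ=\eta\,\frac BM\cdot\frac{C_WL}2+O(1/L).$$

In these main terms, the noise enters only through $C_W$ and $\eta$. When $0<\ell<\infty$, Spitzer's identity for the minimum of a random walk [13] gives

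$$\eta=\exp\Big(-\sum_{k\ge1}\frac1k\,\mathbb E_0\min(1,\Lambda_k)\Big).$$

This is Lorden's $L$-number from sequential testing [14]. For $Y=\sqrt{\mathsf{snr}}\,A+\mathcal N(0,1)$, the expectation in the series is $\operatorname{erfc}\big(\sqrt{k\,\mathsf{snr}/8}\big)$.

### B. Blocks of arbitrary length

*Binary symmetric channel.* Let the crossover probability be $\varepsilon\in(0,1/2)$, and put $\theta=\varepsilon/(1-\varepsilon)$. Under $\mathbb P_0$, the running minimum stays at each level $\theta^j$ for $1/(1-2\varepsilon)$ steps on average. So $\phi$ interpolates linearly between the points $\big(j/(1-2\varepsilon),\,1-\theta^j\big)$, $j\ge0$.

*Missed detection.* If a 1 becomes a 0 with probability $\varepsilon$ and a 0 is never changed, then $m_k=\varepsilon^k$ under $\mathbb P_0$. So $\phi$ interpolates between the points $(j,1-\varepsilon^j)$.

*Erasures.* With erasure probability $\varepsilon$, we have $\phi(x)=\min\{1,(1-\varepsilon)x\}$.

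The table lists $\eta$, $\bar x$ and the fraction $\Phi/L$, the last for $\varepsilon=0.1$. By Theorem 1, this fraction is the limit of $C/C_W$ as $L\to\infty$ with $L/N$ fixed.

| Channel | $\eta$ | $\bar x$ | $L/N=0.5$ | $L/N=1$ | $L/N=2$ | $L/N=5$ |
|---|---|---|---|---|---|---|
| Noiseless | $1$ | $\frac12$ | 0.250 | 0.500 | 0.750 | 0.900 |
| Erasure | $1-\varepsilon$ | $\frac1{2(1-\varepsilon)}$ | 0.225 | 0.450 | 0.722 | 0.889 |
| Missed detection | $1-\varepsilon$ | $\frac{1+\varepsilon}{2(1-\varepsilon)}$ | 0.225 | 0.450 | 0.698 | 0.878 |
| Binary symmetric | $\frac{(1-2\varepsilon)^2}{1-\varepsilon}$ | $\frac1{2(1-2\varepsilon)^2}$ | 0.178 | 0.356 | 0.622 | 0.844 |

For fixed $N$, the number $L-\Phi$ of slots lost to the search tends to $N\bar x$ as $L$ grows. Symmetric noise therefore multiplies this loss by $(1-2\varepsilon)^{-2}$, besides lowering the rate of each remaining slot to $1-h(\varepsilon)$.

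## V. Conclusion

Under condition (2), we determined the capacity of the noisy BBP channel to within $O(1/L)$, uniformly in the number of beams and the peak cost. The result holds without CSIR for general feedback, and with CSIR when the feedback is a function of the output. In the latter case, CSIR is worth $\phi(LB/M)\log(M/B)+O(1)$ bits per block. One scheme, which does not depend on $L$, attains both formulas.

We have not optimized the constant $K$ or identified the bounded remainder for noisy channels. With CSIR and feedback that the receiver cannot see, (9) leaves the coefficient of $\log N$ open. Power allocation across beams, as in [4], lies outside the model studied here.
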